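\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newcommand{\argmin}{\mathop{\arg\!\min}}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\e{\varepsilon}
\def\bF{\boldsymbol F}
\def\cB{\mathcal B}
\def\la{\langle}
\def\ra{\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE\bf The Round Complexity of Distributed Stochastic Optimization\\ for Every Order of Smoothness $p\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic convex optimization by $m$ nodes, each holding $n$ iid samples. For Lipschitz losses with a Lipschitz $p$-th derivative, where $p\ge2$ is any fixed integer, we prove that $1+(m/n)^{1/(3p+1)}$ communication rounds are sufficient and, in high dimension, necessary to reach the statistical accuracy $1/\sqrt{mn}$, up to logarithmic factors. The lower bound holds for all randomized protocols, even with unlimited local computation and messages far longer than any polynomial in the dimension. The upper bound uses messages of polynomial length, and of the length of one Hessian when $p=2,3$. It rests on a new minorant of a highly smooth convex function. One part of the minorant is determined by finitely many derivatives and can be communicated, and the other has small curvature and can be sampled.
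\end{abstract}

\section{Introduction}
When a dataset is spread over many machines, synchronization is often the main cost of learning. One therefore wants to know how many rounds of communication are needed to match the accuracy of a single machine that sees all the data. We study this question for the problem
\begin{equation}\label{eq:stoch}
\min_{x\in\RR^d}\bF(x):=\EE_\xi f(x,\xi)
\end{equation}
with convex $f(\cdot,\xi)$. There are $N=mn$ iid realizations of $\xi$, divided equally among $m$ nodes. After $T$ rounds the master node returns a point $x^T$, and the target is $\EE\bF(x^T)-\min\bF\lesssim1/\sqrt N$.\footnote{The symbols $\lesssim$, $\simeq$ hide logarithms, Lipschitz constants and the distance to a solution, while $\widetilde\Theta$ hides only logarithms and constants. The letters $c,C$ and the symbol $O(\cdot)$ stand for positive constants that depend only on $p$.} Agafonov et al.\ \cite{agafonov} proposed to reduce $T$ by exploiting a Lipschitz Hessian of the losses. This paper determines how much can be gained from that assumption, and from smoothness of any higher order.

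\subsubsection{First-order methods}
With stochastic gradients of a smooth objective, $T\simeq N^{1/4}$ rounds are needed to benefit from many nodes \cite{woodworth}. Revisiting the samples does better. The accelerated distributed variance-reduced method of \cite{lee} solves the regularized empirical problem in
\begin{equation}\label{eq:lee}
T\simeq1+(m/n)^{1/4}
\end{equation}
rounds. In effect, $n$ local samples divide the Lipschitz constant of the gradient by $n$.

\subsubsection{Second-order and tensor methods}
In \cite{agafonov}, the Hessian of the master's local loss serves as an inexact Hessian in an accelerated cubic Newton method, which gives $T\simeq N^{1/6}+(dm)^{1/4}$. Sokolov et al.\ \cite{sokolov} recently improved this to
\begin{equation}\label{eq:sokolov}
T\simeq N^{1/7}+(dm)^{1/4}.
\end{equation}
Both papers treat $d$ as a constant. If the nodes exchange all derivatives up to order $p$, optimal tensor methods \cite{ms,kg,chjjs} give $T\simeq N^{1/(3p+1)}$, with no benefit from $n$.

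In the sequential oracle model, second-order acceleration has been combined with variance reduction for finite sums under mean-square smoothness \cite{tsedenov} and under individual smoothness \cite{zhang}. For $p=2$, our upper bound is a distributed counterpart of this line of work. We are not aware of published results of this kind for general $p$.

\subsubsection{Lower bounds}
The multi-round lower bounds of \cite{arjevani,lee} restrict how the iterates may be formed, and those of \cite{woodworth} restrict the access to the samples. Arjevani and Shamir \cite{arjevani} ask for bounds without structural assumptions. None of these results rules out a protocol that sends a long and cleverly chosen description of the local losses.

\subsection{Our contribution}
Let the losses be $L_0$-Lipschitz with an $L_p$-Lipschitz $p$-th derivative, and let a solution lie within distance $R$ of the starting point, normalized so that $L_pR^p\le L_0$. We show that, in polynomially large dimension and with messages of polynomial length, the number of rounds required for an error $\e\ge CL_0R/\sqrt N$ is
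\begin{equation}\label{eq:main}
\widetilde\Theta\left(1+\left(\frac{L_pR^{p+1}}{n\e}\right)^{\frac2{3p+1}}\right).
\end{equation}
Thus $n$ local samples divide the smoothness constant by $n$ at every order, and no protocol gains more. At the statistical accuracy, \eqref{eq:main} becomes $1+(m/n)^{1/(3p+1)}$. For example, with $p=2$ and $m=N^{2/3}$ as in \cite{agafonov}, the number of rounds drops from $N^{1/6}$ to $N^{1/21}$.

First, we prove the upper bound (Theorem~\ref{th:upper}). The natural approach is to use Taylor polynomials as control variates. To gain a factor $n$, the usual analysis needs the squared error of the gradient to be dominated by a Bregman divergence, and this fails for $p\ge3$. Indeed, for the function $(s-t)_+^{p+1}$ with small $s$, expanded at $t=0$ and evaluated at $t=1$, the two quantities are of order $s^2$ and $s^p$. We use instead a convex minorant (Lemma~\ref{lem:split}) that contracts a duality gap by a constant factor. This is the main new tool of the paper.

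Second, we prove a matching lower bound for all protocols (Theorem~\ref{th:lower}). It encodes the multiparty pointer jumping problem of \cite{vw} in iid convex losses whose derivatives are bounded independently of the size of the encoding.

Table~\ref{tab} compares the results. Our messages are longer than the $O(d)$ numbers used in \cite{agafonov,sokolov,lee}, and we do not optimize local computation. The lower bound shows that spending more of either resource would not save further rounds.

\begin{table}[ht]
\caption{Rounds to reach accuracy $1/\sqrt N$, up to logarithms and an additive constant}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
&$p$&Rounds&Message\\\hline
Cubic Newton \cite{agafonov}&2&$N^{1/6}+(dm)^{1/4}$&$d$\\\hline
Inexact Newton \cite{sokolov}&2&$N^{1/7}+(dm)^{1/4}$&$d$\\\hline
Variance reduction \cite{lee}&1&$(m/n)^{1/4}$&$d$\\\hline
Tensor \cite{kg,chjjs}&any&$N^{1/(3p+1)}$&$d^p$\\\hline
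Theorem \ref{th:upper}&2&$(m/n)^{1/7}$&$d^2$\\\hline
Theorem \ref{th:upper}&3&$(m/n)^{1/10}$&$d^2$\\\hline
Theorem \ref{th:upper}&$\ge4$&$(m/n)^{1/(3p+1)}$&$nd^p$\\\hline
Theorem \ref{th:lower} (lower)&$\ge2$&$(m/n)^{1/(3p+1)}$&$\le2^{\sqrt d}$\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Finite-Sum Approximation and Splitting of Smooth Losses}
This section fixes the model, reduces \eqref{eq:stoch} to a finite sum, and proves the property of smooth convex functions that we use in place of statistical similarity. We fix an integer $p\ge2$ and put $q=(3p+1)/2$. All norms are Euclidean or the induced operator norms.

\begin{assumption}\label{as:loss}
For every $\xi$, the function $f(\cdot,\xi)$ is convex and $L_0$-Lipschitz on $\RR^d$, and its $p$-th derivative is $L_p$-Lipschitz. The function $\bF$ has a minimizer $x^*$ with $\|x^*-x_0\|\le R$, and $L_pR^p\le L_0$.
\end{assumption}

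The last inequality can always be arranged by increasing $L_0$. For $p=2$ these are the losses considered in \cite{agafonov,sokolov}.

In each round of a \emph{protocol with $B$-bit messages}, every node broadcasts $B$ bits. They may depend arbitrarily on its samples, on all earlier rounds and on shared randomness. After $T$ rounds, node 1 outputs $x^T$ using everything it knows. Relaying the broadcasts through a master doubles the number of rounds.

We will repeatedly use the following fact. Let $0\le k\le p$, and let $u:\RR\to\RR$ have a $\kappa$-Lipschitz $k$-th derivative. Then
\begin{equation}\label{eq:interp}
|u^{(j)}(t)|\le C\Big(\max_{[0,1/2]}|u|+\kappa\Big),\quad|t|\le2,\ \ j\le k+1,
\end{equation}
whenever the derivative exists. To see this, subtract the Taylor polynomial of degree $k$ at $0$. The remainder and its derivatives are $O(\kappa)$ on $[-2,2]$, and all norms on polynomials of degree at most $k$ are equivalent.

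\subsection{Finite-sum approximation}
Choose units so that $x_0=0$ and $L_0=R=1$. For $\mu\ge1/\sqrt N$, let $x_F^*$ minimize
\begin{equation}\label{eq:saa}
F(x)=\frac1N\sum_{i=1}^Nf(x,\xi^i)+\frac\mu2\|x\|^2.
\end{equation}
The following stability argument is standard \cite{shalev}.

\begin{lemma}\label{lem:saa}
We have $\EE\bF(x_F^*)-\bF(x^*)\le5\mu/2$. With probability at least $1-1/N$, $\|x_F^*\|\le R_0:=\sqrt5+\sqrt{2\ln N}$.
\end{lemma}
\begin{proof}
By strong convexity, replacing one sample moves $x_F^*$ by at most $2/(\mu N)$. The same quantity therefore bounds the expected difference between the population and the empirical loss at $x_F^*$. Since $F(x_F^*)\le F(x^*)$,
\[
\EE\Big[\bF(x_F^*)-\bF(x^*)+\frac\mu2\|x_F^*\|^2\Big]\le\frac\mu2+\frac2{\mu N}\le\frac{5\mu}2.
\]
In particular, $\EE\|x_F^*\|\le\sqrt5$. McDiarmid's inequality with differences $2/\sqrt N$ gives the second claim.
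\end{proof}

\subsection{Splitting a smooth convex function}
On a ball of diameter $\rho$, a function with an $L_p$-Lipschitz $p$-th derivative is a polynomial plus a term of curvature at most $L_p\rho^{p-1}$. Neither summand need be convex. The next lemma provides a substitute in which both are.

\begin{lemma}\label{lem:split}
There is $\theta\in(0,1/2)$, depending only on $p$, with the following property. Let $\varphi:\RR^d\to[0,\infty)$ be convex with an $L_p$-Lipschitz $p$-th derivative. Let $\cB$ be a closed ball of diameter $\rho$, let $a,z\in\cB$, and let $\varphi(a)=0$. Then there are convex functions $S,G:\RR^d\to\RR$ such that $\nabla S$ is $L_p\rho^{p-1}$-Lipschitz, $G$ depends on $\varphi$ only through $a$ and $\nabla^2\varphi(a),\dots,\nabla^p\varphi(a)$, and for all $x\in\cB$
\begin{gather}
S(x)+G(x)\le\varphi(x),\label{eq:minor}\\
\varphi((1-\theta)z+\theta x)\le(1-\tfrac\theta2)\varphi(z)+S(x)+G(x).\label{eq:contr}
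\end{gather}
For $p\le3$, the function $G$ can be taken quadratic.
\end{lemma}

\begin{proof}
Replacing $\varphi$ by $\varphi(a+\rho x)/(L_p\rho^{p+1})$, we may assume $a=0$ and $\rho=L_p=1$. Then $\nabla\varphi(0)=0$ and $\cB$ lies in the unit ball. Put
\begin{align*}
D(y,v)&=\varphi(y)-\varphi(v)-\la\nabla\varphi(v),y-v\ra,\\
\chi(e)&=\varphi(e)+\|e\|^2.
\end{align*}
Throughout the proof, $\|e\|\le1$ and $\|v\|\le2$.

\emph{Step 1: three one-dimensional estimates.} The function $s\mapsto D(v+se,v)$ is convex and vanishes at $0$ together with its derivative. Its $p$-th derivative is $\|e\|^2$-Lipschitz. Applying \eqref{eq:interp} with $j=2$ and integrating twice, we get
\begin{equation}\label{eq:A}
D(v+se,v)\le Cs^2\big(D(v+e,v)+\|e\|^2\big),\quad|s|\le2.
\end{equation}
For $v=0$ this gives $\chi(\pm2e)\le C\chi(e)$.

Next consider the second difference
\begin{align*}
u(t)&=\varphi(tv+e)+\varphi(tv-e)-2\varphi(tv)\\
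&=\int_{-1}^1(1-|s|)\nabla^2\varphi(tv+se)[e,e]\,ds.
\end{align*}
The integral shows that $u^{(p-2)}$ is $C\|e\|^2$-Lipschitz. For $t\in[0,1/2]$, convexity and $\varphi\ge0$ give
\[
0\le u(t)\le\varphi(2tv)+\tfrac12\varphi(2e)+\tfrac12\varphi(-2e)\le\varphi(v)+C\chi(e).
\]
By \eqref{eq:interp}, both $u(1)$ and $|u'(0)|$ are at most $C(\varphi(v)+\chi(e))$. Since $u(1)=D(v+e,v)+D(v-e,v)$, we obtain
\begin{equation}\label{eq:B}
D(v+e,v)\le C(\varphi(v)+\chi(e)).
\end{equation}

Finally, $u'(0)$ is the sum of the two numbers $\la\nabla\varphi(\pm e),v\ra$. By convexity, each of them is at most
\[
\varphi(v)+\la\nabla\varphi(\pm e),\pm e\ra\le\varphi(v)+\varphi(\pm2e).
\]
The bound on their sum turns this into a two-sided estimate:
\begin{equation}\label{eq:C}
|\la\nabla\varphi(\pm e),v\ra|\le C(\varphi(v)+\chi(e)).
\end{equation}

\emph{Step 2: the communicated part.} Let $P$ be the Taylor polynomial of $\varphi$ of degree $p$ at $0$. Define
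\[
\pi(e)=\nabla P(e)-\nabla P(-e),\quad\omega(e)=\la\pi(e),e\ra+2\|e\|^2.
\]
We have $\|\nabla P(e)-\nabla\varphi(e)\|\le\|e\|^p/p!\le\|e\|^2/2$. Together with $\la\nabla\varphi(\pm e),\pm e\ra\ge\varphi(\pm e)\ge0$, this gives $\omega(e)\ge\chi(e)$. Together with \eqref{eq:C}, it gives a constant $C_1\ge1$, depending only on $p$, such that
\begin{equation}\label{eq:D}
|\la\pi(e),v\ra|\le C_1(\varphi(v)+\omega(e)).
\end{equation}
Now let
\begin{equation}\label{eq:G}
G_0(x)=\max_{\|e\|\le1}\big\{C_1^{-1}\la\pi(e),x\ra-\omega(e)\big\}.
\end{equation}
This function is convex, and $0\le G_0\le\varphi$ on $\cB$ by \eqref{eq:D}. We claim that for $x\in\cB$ and every $e$,
\begin{equation}\label{eq:E}
\chi(e)\le C\big(G_0(x)+\varphi(x-e)+\|e\|^2\big).
\end{equation}
Let $k$ be the least power of two with $k\ge3C_1$, and let $e'=e/k$. Write $x=ke'+(x-e)$ and apply \eqref{eq:D} to $e'$ and $v=x-e$. Then
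\begin{align*}
G_0(x)&\ge\tfrac k{C_1}\big(\omega(e')-2\|e'\|^2\big)-\varphi(x-e)-2\omega(e')\\
&\ge\chi(e')-\varphi(x-e)-\|e\|^2.
\end{align*}
Doubling $\log_2k$ times gives $\chi(e)\le C\chi(e')$, and \eqref{eq:E} follows.

If $p\le3$, then $\pi(e)=2He$ with $H=\nabla^2\varphi(0)$. For $x\in\cB$ the constraint in \eqref{eq:G} is inactive, and $G_0(x)=\la H^2(H+I)^{-1}x,x\ra/(2C_1^2)$. In this case we use this quadratic on all of $\RR^d$.

\emph{Step 3: the sampled part.} Let
\[
S_0(x)=\min_{h\in\RR^d}\big\{\varphi(x-h)+\la\nabla\varphi(z),h\ra+\|h\|^2\big\}\le\varphi(x).
\]
Up to an affine function of $x$, this is the Moreau envelope $\min_h\{D(x-h,z)+\|h\|^2\}$. So $S_0$ is convex with a $2$-Lipschitz gradient.

Fix $x\in\cB$ and let $e$ be the minimizing $h$. Comparison with $h=x-z$ shows that $\|e\|\le1$. Put
\[
Y=\varphi(z)+G_0(x)+\varphi(x-e)+\|e\|^2.
\]
By \eqref{eq:A} and \eqref{eq:B} with $v=z$, and by \eqref{eq:E}, there is $C_2\ge1$, depending only on $p$, such that for $s\in[0,1]$
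\begin{equation}\label{eq:F}
0\le\varphi(z+se)\le\varphi(z)+s\la\nabla\varphi(z),e\ra+C_2s^2Y.
\end{equation}
Taking $s=1/(2C_2)$ gives $-\la\nabla\varphi(z),e\ra\le2C_2\varphi(z)+Y/2$. Since $Y=\varphi(z)+G_0(x)+S_0(x)-\la\nabla\varphi(z),e\ra$, it follows that
\[
Y\le6C_2\varphi(z)+2G_0(x)+2S_0(x).
\]
Set $\theta=1/(24C_2^2)$ and $s=\theta/(1-\theta)$. Then $(1-\theta)z+\theta x=(1-\theta)(z+se)+\theta(x-e)$. By convexity and \eqref{eq:F}, the value of $\varphi$ at this point is at most
\begin{multline*}
(1-\theta)\varphi(z)+\theta S_0(x)+2C_2\theta^2Y\\
\le(1-\tfrac\theta2)\varphi(z)+(\theta+4C_2\theta^2)S_0(x)+4C_2\theta^2G_0(x).
\end{multline*}
Let $S$ and $G$ be the last two terms. This is \eqref{eq:contr}. The coefficients of $S_0$ and $G_0$ are at most $1/2$, which gives \eqref{eq:minor} and the bound on $\nabla S$.
\end{proof}

\section{A Distributed Method for Finite Sums under High-Order Smoothness}
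We now consider the general problem
\begin{equation}\label{eq:sum}
\min_{x\in\RR^d}F(x):=\frac1N\sum_{i=1}^Nf_i(x),
\end{equation}
where every $f_i$ is convex with an $L_p$-Lipschitz $p$-th derivative and every node stores $n$ of them. We assume that $F$ is $\mu$-strongly convex and that its minimizer satisfies $\|x_F^*-x_0\|\le R$. The goal is a point within distance $\delta$ of $x_F^*$.

Let $Z\ge2$ bound the numbers $n,L_p,R,\mu,\delta$, their reciprocals, and $\|\nabla^kf_i(x_0)\|$ for all $i$ and $1\le k\le p$. Only $\log Z$ will enter the bounds. By Taylor's formula, the derivatives of orders $1,\dots,p$ are $Z^{O(1)}$ within distance $Z^{O(1)}$ of $x_0$. We also make the following assumption, which is removed in Section~\ref{sec:app}.

\begin{assumption}\label{as:batch}(fresh batches)
For a fixed $b\le n$, in any round one node can access the functions with $b$ new independent uniform indices, together with the variables stored for them.
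\end{assumption}

We use Prox-SVRG \cite[Theorem~1]{xiao} in the following form. Let $\Psi$ be $\lambda$-strongly convex and equal to an average of convex functions with $\ell$-Lipschitz gradients plus a closed convex function with closed domain. An epoch uses one full gradient of the smooth part and $b$ proximal stochastic steps of length $h<1/(4\ell)$. It multiplies the expected gap $\Psi-\min\Psi$ by at most
\[
\frac1{\lambda h(1-4\ell h)b}+\frac{4\ell h(b+1)}{(1-4\ell h)b}.
\]
For $h=1/(100\ell)$ and $\lambda\ge300\ell/b$, this is less than $1/2$. If the nonsmooth part is known to all nodes, an epoch costs two rounds, as in \cite{lee}: the nodes add up their gradients, and then one node performs the steps and broadcasts the result.

Algorithm~\ref{alg:ball} minimizes $\Phi=F+\psi$ over $\cB$, where
\[
\psi(x)=\tfrac\lambda2\|x-y\|^2,\qquad\cB=\{x:\|x-y\|\le r\}.
\]
It keeps a common point $z$ and one anchor $a_i$ for each function. A symbol without the index $i$ denotes the average over $i$. Progress is measured by a duality gap, as in the analysis of conditional gradient methods \cite{bach}.

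\begin{algorithm}[t]
\caption{Distributed Ball Step}\label{alg:ball}
\textbf{Input:} $y,r,\lambda$, integer $K$. Set $z=y$ and $a_i=y$ for all $i$.

\textbf{Repeat} $K$ times:

\textbf{Step 1:} Let $l_i$ be the affine function tangent to $f_i$ at $a_i$. Obtain $S_i,G_i$ from Lemma~\ref{lem:split} for $\varphi_i=f_i-l_i$, $a_i$ and $z$. Broadcast the $G_i$.

\textbf{Step 2:} Starting from $z$, run $K$ epochs of Prox-SVRG on $\Psi=(l+S)+(G+\psi)$ over $\cB$, with smooth components $l_i+S_i$. Call the result $x$.

\textbf{Step 3:} Let $s_i$ be the tangent to $l_i+S_i$ at $x$, and add up the slopes. Find $x'=\argmin_{\cB}(s+G+\psi)$ and $\gamma_i\in\partial G_i(x')$ such that $x'$ also minimizes $s+\la\gamma,\cdot\ra+\psi$ over $\cB$.

\textbf{Step 4:} Set $z\leftarrow(1-\theta)z+\theta x$ and
\[
a_i\leftarrow\argmin_{\cB}\big(f_i-s_i-\la\gamma_i,\cdot\ra\big).
\]
\textbf{Output:} $z$.
\end{algorithm}

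The subgradients in Step 3 exist by the optimality condition at $x'$, and every node can compute them. Ties in the choice of $(\gamma_i)_i$ and $a_i$ are broken by minimal Euclidean norm.

Messages are rounded to a precision $\eta=Z^{-O(1)}$ as follows. The output of an epoch is moved to a fixed $\eta$-net of $\cB$. Gradients are rounded to within $\eta$ separately for each $i$ and then added exactly. The anchor and the derivatives that define $G_i$ are rounded so that $G_i$ changes by at most $\eta$ on $\cB$, and by \eqref{eq:G} it remains convex. This takes $O(nd^p\log(dZ))$ bits per message.

For $p\le3$, we round each $G_i$ to a convex quadratic and broadcast only the sum over the node. This suffices because $\gamma_i=\nabla G_i(x')$ can be computed locally, so $O(d^2\log(dZ))$ bits are enough. In both cases the iterates do not depend on how the functions are numbered or assigned to nodes.

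\begin{theorem}\label{th:ball}
Let Assumption~\ref{as:batch} hold, let $\lambda\ge300L_p(2r)^{p-1}/b$, and let $\|y-x_0\|$, $r^{\pm1}$, $\lambda^{\pm1}$ be at most $Z^{O(1)}$. For every constant $A$ there are $K=O(\log Z)$ and $\eta=Z^{-O(1)}$ such that Algorithm~\ref{alg:ball} takes $O(\log^2Z)$ rounds and
\[
\EE\Phi(z)-\min_{\cB}\Phi\le Z^{-A}.
\]
\end{theorem}

\begin{proof}
We write $G_i$ for the rounded functions, so \eqref{eq:minor} and \eqref{eq:contr} hold up to $\eta$. Exponents in $Z^{O(1)}$ do not depend on $K$ or $\eta$. Since $l\le F$, the gap
\[
\Gamma=\Phi(z)-\min_{\cB}(l+\psi)
\]
bounds $\Phi(z)-\min_\cB\Phi$. Initially $\Gamma\le r\|\nabla F(y)\|\le Z^{O(1)}$. We mark the values after one repetition by a plus sign.

\emph{Primal update.} The gap $\Gamma$ is the sum of the nonnegative terms $\varphi(z)$ and $(l+\psi)(z)-\min_\cB(l+\psi)$. By convexity of $l+\psi$ and \eqref{eq:contr},
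\begin{align}
\Phi(z^+)&\le\Psi(x)+(1-\theta)\big[(l+\psi)(z)-(l+\psi)(x)\big]\notag\\
&\quad+(1-\tfrac\theta2)\varphi(z)+\eta\notag\\
&\le\Psi(x)+(1-\tfrac\theta2)\Gamma+\eta.\label{eq:primal}
\end{align}

\emph{Dual update.} Let $l_i'=s_i+G_i(x')+\la\gamma_i,\cdot-x'\ra$. By \eqref{eq:minor}, $l_i'\le l_i+S_i+G_i\le f_i+\eta$ on $\cB$. The point $a_i^+$ minimizes $f_i-l_i'$ over $\cB$. Hence the tangent to $f_i-l'_i$ at $a_i^+$, which is $l_i^+-l_i'$, is at least $-\eta$ on $\cB$. By Step 3,
\[
\min_\cB(l^++\psi)\ge\min_\cB(s+G+\psi)-Z^{O(1)}\eta.
\]
Let $x^\circ=\argmin_\cB\Psi$, let $s^\circ$ be the tangent to $l+S$ at $x^\circ$, and let $\ell=L_p(2r)^{p-1}$. Then $\min_\cB(s^\circ+G+\psi)=\Psi(x^\circ)$, and $s\ge s^\circ-2r\ell\|x-x^\circ\|$ on $\cB$. Combining these facts with \eqref{eq:primal},
\[
\Gamma^+\le(1-\tfrac\theta2)\Gamma+\Psi(x)-\Psi(x^\circ)+Z^{O(1)}(\|x-x^\circ\|+\eta).
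\]

\emph{Inner error.} An epoch with a rounded full gradient is an exact epoch for $\Psi$ plus a linear function of slope at most $\eta$. Also, $\Psi$ is $Z^{O(1)}$-Lipschitz on $\cB$. So every epoch halves the expected gap up to an additive $Z^{O(1)}\eta$, and
\[
\tfrac\lambda2\EE\|x-x^\circ\|^2\le\EE[\Psi(x)-\Psi(x^\circ)]\le Z^{O(1)}(2^{-K}+\eta).
\]
After $K$ repetitions, therefore,
\[
\EE\Gamma\le Z^{O(1)}\big((1-\tfrac\theta2)^K+(2^{-K}+\eta)^{1/2}\big).
\]
The number of rounds is $O(K^2)$.
\end{proof}

It remains to accelerate and restart. Algorithm~\ref{alg:acc} is the damped Monteiro--Svaiter scheme of \cite{chjjs}, used with a ball oracle as in \cite{ball} and with a fixed schedule (see \cite{kg,chen} for related schedules). Put $M=300\cdot2^{p-1}q^2L_p/b$ and
\[
A_j=\frac{j^q}{MR^{p-1}},\quad\alpha_j=A_j-A_{j-1},\quad\lambda_j=\frac{A_j}{\alpha_j^2},\quad r_j=\frac R{j^{3/2}}.
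\]
Since $\alpha_j\le qA_j/j$, we have
\begin{equation}\label{eq:sched}
\lambda_jA_j\ge\frac{j^2}{q^2},\qquad\lambda_j\ge\frac{Mr_j^{p-1}}{q^2}=\frac{300L_p(2r_j)^{p-1}}b.
\end{equation}

\begin{algorithm}[t]
\caption{Accelerated Ball Steps}\label{alg:acc}
\textbf{Input:} $x_0$, $R$, integer $k$. Set $x=v=x_0$ and $j=1$.

\textbf{Repeat} while $j\le k$, at most $\lceil3q^2k\rceil$ times:

\textbf{Step 1:} Set $y=(A_{j-1}x+\alpha_jv)/A_j$. Let $w$ be the output of Algorithm~\ref{alg:ball} for $y,r_j,\lambda_j$.

\textbf{Step 2:} Collect $g$, the gradient $\nabla F(w)$ to precision $\eta$. Set $\tau=\min\{1,\lambda_jr_j/\|g\|\}$ and
\[
x\leftarrow\frac{(1-\tau)A_{j-1}x+\tau A_jw}{(1-\tau)A_{j-1}+\tau A_j},\qquad v\leftarrow v-\tau\alpha_jg.
\]
\textbf{Step 3:} If $\tau=1$, set $j\leftarrow j+1$.

\textbf{Output:} $x$.
\end{algorithm}

\begin{theorem}\label{th:sum}
Let Assumption~\ref{as:batch} hold and let $k=\lceil(8MR^{p-1}/\mu)^{1/q}\rceil$. Run Algorithm~\ref{alg:acc} with this $k$ repeatedly, each time from the previous output and with $R$ halved, until $R\le\delta$. With probability at least $1-1/Z$, the result is within distance $\delta$ of $x_F^*$. The number of rounds is always
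\begin{equation}\label{eq:rounds}
O\left(\Big(1+\Big(\frac{L_pR^{p-1}}{b\mu}\Big)^{1/q}\Big)\log^3Z\right).
\end{equation}
\end{theorem}

\begin{proof}
There are $O(k\log Z)\le Z^{O(1)}$ calls to Algorithm~\ref{alg:ball}, which gives \eqref{eq:rounds}. Since $\|w-y\|\le r_j$ and $\|\tau g\|\le\lambda_jr_j$, all iterates stay within $Z^{O(1)}$ of $x_0$. So by \eqref{eq:sched}, Theorem~\ref{th:ball} applies to every call. By strong convexity, Markov's inequality and a union bound, with probability at least $1-1/Z$ every $w$ is within any prescribed fixed power of $1/Z$ of the exact minimizer $w^\circ$. We work on this event and write $\zeta$ for error terms that can be made smaller than any fixed power of $1/Z$.

The gradient $g^\circ=\nabla F(w^\circ)$ equals $\lambda'(y-w^\circ)$ for some $\lambda'\ge\lambda_j$, and $\lambda'=\lambda_j$ unless $\|y-w^\circ\|=r_j$. Hence $\la g^\circ,y-w^\circ\ra\ge\min\{\|g^\circ\|^2/\lambda_j,r_j\|g^\circ\|\}$, and so
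\begin{equation}\label{eq:kkt}
\la g,y-w\ra\ge\tau\|g\|^2/\lambda_j-\zeta.
\end{equation}
Let $E(x)=F(x)-F(x_F^*)$ and $V=A_{j-1}E(x)+\frac12\|v-x_F^*\|^2$. By convexity,
\[
A_jE(w)\le A_{j-1}E(x)+\la g,A_j(w-y)+\alpha_j(v-x_F^*)\ra+\zeta.
\]
Put $A^+=(1-\tau)A_{j-1}+\tau A_j$. Using convexity at $x^+$, expanding $\|v^+-x_F^*\|^2$ and applying \eqref{eq:kkt}, we get
\begin{align*}
&A^+E(x^+)+\tfrac12\|v^+-x_F^*\|^2\\
&\quad\le V+\tau A_j\la g,w-y\ra+\frac{\tau^2A_j\|g\|^2}{2\lambda_j}+\zeta\\
&\quad\le V-\frac{\tau^2A_j\|g\|^2}{2\lambda_j}+\zeta.
\end{align*}
The left-hand side is at least the new value of $V$. If $\tau<1$, the subtracted term equals $A_j\lambda_jr_j^2/2$, which is at least $R^2/(2q^2k)$ by \eqref{eq:sched}.

Initially $V\le R^2/2$, and we make the sum of all errors at most $R^2/2$. Since $V\ge0$, at most $2q^2k$ iterations have $\tau<1$. The run therefore reaches $j=k+1$, and then $A_kE(x)\le R^2$. This gives
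\[
\tfrac\mu2\|x-x_F^*\|^2\le MR^{p+1}/k^q\le\mu R^2/8.
\]
Thus each run halves the bound on the distance to $x_F^*$.
\end{proof}

\section{Application to the Stochastic Problem}\label{sec:app}
We now apply Theorem~\ref{th:sum} to \eqref{eq:saa}. The nodes take turns performing the epochs on their own samples, so no data have to be moved.

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:loss} hold, $N\ge2$ and $\e\ge L_0R/\sqrt N$. In every dimension $d$ there is a protocol with $\EE\bF(x^T)-\bF(x^*)\le C\e$ and
\[
T\le C\left(1+\Big(\frac{L_pR^{p+1}}{n\e}\Big)^{\frac2{3p+1}}\right)\ln^6N.
\]
Its messages have $O(nd^p\log(dN))$ bits, and $O(d^2\log(dN))$ bits if $p\le3$.
\end{theorem}

\begin{proof}
Let $x_0=0$ and $L_0=R=1$. The output $x_0$ has error at most $1$, so we may assume that $\e\le1$ and that $N$ exceeds a constant. Increasing $L_p$ if necessary, we may also assume $\e\le L_p\le1$.

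Take $\mu=\delta=\e$, the components $f_i=f(\cdot,\xi^i)+\frac\mu2\|\cdot\|^2$, the radius $R_0$ of Lemma~\ref{lem:saa}, and
\[
b=\min\big\{n,\lfloor c\sqrt N/\ln^6N\rfloor\big\}.
\]
Applying \eqref{eq:interp} to $t\mapsto f(th,\xi)-f(0,\xi)$ for unit vectors $h$ shows that $\|\nabla^kf_i(0)\|\le C$ for $1\le k\le p$. So we can take $Z=CN$. Since $(p-1)/q<1$, the bound \eqref{eq:rounds} is at most
\[
T=C\big(1+(L_p/(b\e))^{1/q}\big)\ln^4N.
\]
We have $1/q\le2/7$ and $L_p/\e\le\sqrt N$. Hence $bT\le\sqrt N$ if $c$ is small enough. If $b<n$, then $(L_p/(b\e))^{1/q}=O(\ln^2N)$. So $T$ satisfies the stated bound in both cases.

Divide each node's samples into $\lfloor n/b\rfloor$ disjoint batches of size $b$. This yields at least $N/(2b)\ge T$ batches. Each epoch uses a new batch and is performed by the node that holds it.

For the analysis, renumber the samples by an independent uniform permutation and condition on the renumbered list. The indices in the first $T$ batches are then a uniform sequence of $bT$ distinct numbers. This is the distribution of Assumption~\ref{as:batch} conditioned on having no repetitions, an event of probability at least $1-(bT)^2/(2N)\ge1/2$. The iterates depend on the assignment of samples to nodes only through these indices. So, if $\|x_F^*\|\le R_0$, the conclusion of Theorem~\ref{th:sum} fails with probability at most $2/N$.

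Let $x^T$ be the projection of the result onto the ball of radius $R_0$. With probability at least $1-3/N$ we have $\bF(x^T)\le\bF(x_F^*)+\e$, and always $\bF(x^T)-\bF(x^*)\le R_0+1$. By Lemma~\ref{lem:saa}, the expected error is at most $7\e/2+3(R_0+1)/N\le C\e$.
\end{proof}

\section{A Matching Lower Bound for Arbitrary Protocols}

\begin{theorem}\label{th:lower}
Let $m,n,T,B\ge1$ be integers, let $0<L_pR^p\le L_0$, and let
\[
J=T\lceil\log_2(8mT)\rceil+1,\qquad d\ge CJ^9\ln(2mB).
\]
For every randomized $T$-round protocol with $B$-bit messages there is a problem satisfying Assumption~\ref{as:loss} on which
\[
\EE\bF(x^T)-\bF(x^*)\ge\frac{cL_pR^{p+1}}{nJ^{(3p+1)/2}}.
\]
\end{theorem}

Solving for $T$ and comparing with Theorem~\ref{th:upper} gives \eqref{eq:main}. The condition on $d$ allows $B=2^{\sqrt d}$ once $d$ is polynomially large in $N$.

The construction starts from the chain function of \cite{ass}. Its links are made rare, in the spirit of \cite{lee,woodworth}, and it is hidden among exponentially many almost orthogonal directions, as in \cite{feldman}.

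Consider a complete $Q$-ary tree of depth $J$ in which every internal vertex $u$ points to one of its children $X(u)$. The pointers at depth $j-1$ form \emph{layer} $j$. They define a path $u_0,\dots,u_J$ from the root, and we call $u_J$ the \emph{target}. In the pointer game, players $1,\dots,J$ broadcast one message each, in this order, and player $j$ sees all layers except layer $j$. The next lemma is a list version of the theorem of Viola and Wigderson \cite{vw}. The Appendix proves it by their method.

\begin{lemma}\label{lem:pointer}
Let $w=100J^2$ and $Q\ge w(24w)^JB'$. Suppose that the players share randomness, each sends $B'$ bits, and player $J$ lists at most $B'$ leaves. Then for some $X$ the list contains the target with probability less than $1/4$.
\end{lemma}

\emph{Proof of Theorem~\ref{th:lower}.} Put
\[
\sigma=(J+1)^{-1/2},\quad s=\sigma^3/8,\quad\kappa=(\sigma/(8J))^p,
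\]
and $k_0=\lfloor128/s^2\rfloor+1=O(J^3)$. Take $B'=mB+k_0$ and $Q=w(24w)^JB'$.

Assign unit vectors $e_u\in\RR^d$ to the vertices so that distinct ones have inner products at most $1/k_0$ in absolute value. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability if $d\ge Ck_0^2J\ln Q$, which our assumption ensures. The Gram matrix of any $k_0$ or fewer of these vectors has norm at most $2$. Hence, for $g_u=e_u-e_{X(u)}$ and any set $U$ of at most $k_0$ internal vertices,
\begin{equation}\label{eq:frame}
\sum_{u\in U}\la g_u,v\ra^2\le8\|v\|^2\quad\text{for all }v\in\RR^d.
\end{equation}

\emph{Step 1: the losses.} A sample $\xi$ contains each layer of $X$ independently with probability $1/(2n)$, and no other information. Let
\[
h_\xi(x)=-\frac\kappa{2n}\la e_{u_0},x\ra+\sum_{u\in\xi}(\la g_u,x\ra-s)_+^{p+1},
\]
where the sum is over the vertices whose pointers are in $\xi$.

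If $\|x\|\le4$, then fewer than $k_0$ vertices satisfy $\la g_u,x\ra\ge s$, since otherwise \eqref{eq:frame} would give $k_0s^2\le128$. Let $U$ be the set of these vertices. For $0\le k\le p+1$, the $k$-th derivative of the sum along unit vectors $v_1,\dots,v_k$ (taken piecewise if $k=p+1$) is bounded by
\[
(p+1)!\sum_{u\in U}|\la g_u,x\ra|^{p+1-k}\prod_{i=1}^k|\la g_u,v_i\ra|\le C.
\]
Here we used H\"older's inequality, $\|\cdot\|_{p+1}\le\|\cdot\|_2$ and \eqref{eq:frame}. So on the ball of radius $4$, a constant $C_0$ depending only on $p$ bounds $|h_\xi|$, its first $p$ derivatives, and the Lipschitz constant of the last one.

We extend $h_\xi$ to $\RR^d$ as follows. Fix a smooth convex function $\vartheta$ with $\vartheta(t)=t_+$ for $|t|\ge1$, and let $W(x)=(2C_0+2)(\sqrt{1+\|x\|^2}-2)$. Define
\[
f(x,\xi)=\begin{cases}W(x)+\vartheta(h_\xi(x)-W(x)),&\|x\|<4,\\W(x),&\|x\|>3.\end{cases}
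\]
The two formulas agree on the overlap, where $h_\xi-W\le-1$. The map $(t,t')\mapsto t'+\vartheta(t-t')$ is convex and nondecreasing in both arguments. So $f(\cdot,\xi)$ is locally convex, and hence convex. By the chain rule, $f(\cdot,\xi)$ and its $p$-th derivative are $C$-Lipschitz. Moreover, $f=h_\xi$ for $\|x\|\le1$, $f\ge h_\xi$ for $\|x\|\le3$, and $f>0=f(0,\xi)$ for $\|x\|>3$. In particular, $\bF$ has a minimizer of norm at most $3$.

\emph{Step 2: a good point reveals the target.} Let
\[
H(x)=2n\,\EE h_\xi(x)=-\kappa\la e_{u_0},x\ra+\sum_u(\la g_u,x\ra-s)_+^{p+1}.
\]
The point $\bar x=\frac\sigma2\sum_{j=0}^Je_{u_j}$ lies in the unit ball. The number $\la e_u,\bar x\ra$ is within $s/2$ of $\sigma/2$ if $u$ is on the path, and within $s/2$ of $0$ otherwise. Thus all terms of the sum vanish at $\bar x$, and $2n\bF(\bar x)=H(\bar x)\le-3\kappa\sigma/8$.

Now suppose that $\la e_{u_J},x\ra<s$, and put $t=\la e_{u_0},x\ra-\sigma/8$. The $J$ numbers $\la g_{u_j},x\ra-s$ along the path add up to at least $t$. By Jensen's inequality,
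\[
H(x)\ge J^{-p}t_+^{p+1}-\kappa t-\kappa\sigma/8\ge-\kappa\sigma/4.
\]
The last step follows by considering $t\le\sigma/8$ and $t\ge\sigma/8$ separately.

Let $\mathcal L(x)$ be the set of leaves $u$ with $\la e_u,x\ra\ge s$ if $\|x\|\le3$, and let it be empty otherwise. This set does not depend on $X$, and it has fewer than $k_0$ elements by the bound on the Gram matrix. We have shown that
\begin{equation}\label{eq:gap}
u_J\notin\mathcal L(x)\ \Longrightarrow\ \bF(x)-\min\bF\ge\frac{\kappa\sigma}{16n}\ge\frac c{nJ^q}.
\end{equation}

\emph{Step 3: simulation.} Divide the layers $1,\dots,J-1$ into $T$ consecutive blocks of length $\lceil\log_2(8mT)\rceil$. A node holds a given layer in at least one of its samples with probability at most $1/2$, independently over the layers. Let $\mathcal E$ be the event that every node misses a layer in every block and that node 1 misses layer $J$. Then $\PP(\mathcal E)\ge1/2-1/8=3/8$.

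The players of the pointer game use shared randomness to draw the coins of the protocol and to decide which layers each sample contains. If $\mathcal E$ fails, they return an empty list. Otherwise, the round-$t$ message of a node is sent by player $j$, where $j$ is the first layer of block $t$ that the node misses. This player sees all samples of the node and has heard all messages of earlier rounds, so the simulation is exact. In the same way, player $J$ computes the output $x^T$ of node 1 and lists $\mathcal L(x^T)$.

Each player sends at most $mB\le B'$ bits. By Lemma~\ref{lem:pointer}, there is an $X$ for which $\PP(\mathcal E,\ u_J\in\mathcal L(x^T))<1/4$. For this $X$, the premise of \eqref{eq:gap} holds at $x^T$ with probability at least $1/8$.

Finally, rescale the losses to $cL_pR^{p+1}f(3(x-x_0)/R,\xi)$. For small $c$ they satisfy Assumption~\ref{as:loss}, and the theorem follows. \hfill$\blacksquare$

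\appendix
\subsection{Proof of Lemma~\ref{lem:pointer}}
The symbols $b,k,\beta$ are local to this proof. Consider the game on $k$ disjoint trees of depth $i$, where player $j$ misses layer $j$ of every tree. For $\beta k\ge1$, an \emph{$(i,k,b,\beta)$-protocol} is a deterministic protocol with the following properties. Every player sends $bk$ bits, and the last player lists at most $bk$ leaves. With probability at least $e^{-\beta k}$ over uniformly random pointers, the protocol \emph{succeeds}, meaning that its list misses at most $\beta k$ of the $k$ targets.

Suppose that the lemma is false. Let $k_1=(24w)^J$, so that $k_1e^{-w/4}\le1/2$. Run $w$ independent copies of the given protocol on each of $k_1$ trees. All targets are listed with probability at least $1-k_1(3/4)^w\ge1/2$. Fixing the coins gives a $(J,k_1,wB',1/k_1)$-protocol. Its parameters satisfy
\begin{equation}\label{eq:inv}
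b\le\beta Q,\qquad\beta\ge e^{-w/4}.
\end{equation}
We show that, for $i\ge2$ and under \eqref{eq:inv}, an $(i,k,b,\beta)$-protocol yields an $(i-1,Qk,wb,24w\beta)$-protocol. The new parameters again satisfy \eqref{eq:inv}.

Write the input as $(X_1,Y)$, where $X_1$ is the first layer and $Y$ is an input for the $Qk$ subtrees below it. Call $Y$ \emph{good} if the success probability over $X_1$ is at least $e^{-2\beta k}$. Then $Y$ is good with probability at least $e^{-\beta k}-e^{-2\beta k}\ge e^{-2\beta k}$. The first message depends only on $Y$. So there is a set $\mathcal Y$ of good inputs, of probability at least $e^{-2\beta k-bk}$, on which this message is a fixed string.

Given $Y$, players $2,\dots,i$ perform $wQ$ runs of the old protocol in parallel. They use independent uniform public values of $X_1$ and take the fixed string as the first message. The last player outputs the union of the lists. The messages and the list have size at most $(wb)(Qk)$.

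Fix $Y\in\mathcal Y$ and examine the runs in order. Let $\nu$ be the fraction of the $Qk$ subtrees whose targets have not yet been listed, and suppose that $\nu>24\beta$. The number of these subtrees selected by the next $X_1$ is a sum of independent indicators with mean $\nu k$. By Chernoff's bound, it is below $\nu k/2$ with probability at most $e^{-\nu k/8}\le e^{-3\beta k}$. So with probability at least $e^{-2\beta k}-e^{-3\beta k}\ge e^{-3\beta k}$, the run both succeeds and selects at least $\nu k/2$ of them. It then lists at least $\nu k/2-\beta k\ge\nu k/4$ new targets, which multiplies $\nu$ by at most $1-1/(4Q)$.

Consequently, with probability at least $e^{-3\beta kwQ}$, the final fraction is at most $\max\{24\beta,e^{-w/4}\}=24\beta$. Including the choice of $Y$, the new protocol succeeds with probability at least
\[
e^{-2\beta k-bk-3w\beta Qk}\ge e^{-24w\beta Qk}.
\]
Fixing the public values of $X_1$ completes the induction step.

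After $J-1$ steps we have a $(1,k,b,\beta)$-protocol with $\beta=1/(24w)$ and $b\le\beta Q$. Its only player sees nothing, so the list is fixed. The number of listed targets is a sum of independent indicators with mean at most $bk/Q\le\beta k$. Success requires this number to be at least $k/2$. By Chernoff's bound, this has probability at most $(2e\beta)^{k/2}<e^{-\beta k}$, a contradiction. \hfill$\blacksquare$

\end{document}
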